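# Infinitely Deep p-Laplacian Regularized Framelet GCNs: Convergence, Energy Dynamic and a Memory Transition at p = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-Laplacian regularized framelet network (pL-UFG) was designed to resist over-smoothing on both homophilic and heterophilic graphs. We study it at unbounded depth, with normalization between layers, and find a sharp transition at $p=2$ for every positive framelet filter and every fidelity weight $\mu$. For $1<p<2$ the network remembers labels. On every $N$-node expander of sufficiently large polylogarithmic minimum degree, and for $(1-o(1))2^N$ of the binary labellings, features that start clustered along the labelling stay clustered forever. The same holds in block models of any homophily, and with well-conditioned weights and leaky ReLU activations. For $p>2$ this memory is lost on every graph. With $c$ channels, the limiting edge energies are the same for almost all inputs up to a relative squared error $O(1/c)$. If $c\ge3$, essentially at most one labelling survives as two tight clusters. Finally, the implicit layer alone can approach the highest graph frequency on large graphs without dominant hubs if and only if $p<2$, or $c=1$ and $p\ge3$.

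## 1 Introduction

Graph neural networks (GNNs) tend to lose their input as they become deep. Under standard assumptions, the features of convolutional and attention networks collapse to a subspace fixed by the graph [4, 5]. Repulsive weights and framelet filters can make a network high-frequency dominant (HFD) instead of low-frequency dominant (LFD) [6, 7], but this only changes the subspace. Linearized networks with batch normalization also converge to a dominant eigenspace [8]. Such networks preserve a labelling only if it happens to lie near that subspace.

The p-Laplacian networks of Fu, Zhao and Bian [3], and their framelet version pL-UFG [2], aim to adapt to the labels through a nonlinear regularizer. Shi, Shao, Guo, Zhao and Gao [1] studied the iteration that solves one implicit layer. Using a generalized energy, they argued that small $p$ or large $\mu$ prevents over-smoothing and favours heterophily. Nonzero energy, however, does not say which information survives. We therefore ask which labellings a deep stack of these layers can carry, and for which $p$. Our contributions are the following.

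- **Convergence.** For every $p>1$ the normalized deep network converges, and almost every input leads to a weakly stable equilibrium (Theorem 1). For $p<2$ such equilibria have rank one.
- **Memory for $p<2$.** Every nearly regular binary labelling with well-connected classes is preserved at all depths, whether the framelet is LFD or HFD (Theorem 2). On expanders of polylogarithmic degree, one fixed network preserves almost all $2^N$ labellings. It needs no connection back to the input.
- **Loss of memory for $p>2$.** On every graph, the limiting edge energies are nearly independent of the input when the width is large. Already with three channels, essentially at most one labelling survives as two tight clusters (Theorem 3).
- **Energy dynamic.** We find all pairs $(p,c)$ for which the implicit layer alone reaches the top frequency $2$. For $p\ge2$ its frequency is asymptotically at most $1+(p-2)/c$ (Theorem 4).

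Section 2 defines the model and reviews earlier work. Section 3 contains the results, their proofs and their limitations. Section 4 concludes.

## 2 Preliminaries

| Notation | Meaning |
|---|---|
| $N,\ c$ | numbers of nodes and channels |
| $\mathbb E$ | average over oriented edges $(i,j)$ |
| $\nabla U$ | edge difference $u_i-u_j$ |
| $J$ | implicit layer |
| $\Phi=g(L)$ | framelet convolution |
| $R(U)$ | frequency of a signal |

**Graphs and signals.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $N\ge3$ nodes, degrees $d_i$ and degree matrix $D$. Put $\operatorname{vol}S=\sum_{i\in S}d_i$, $\pi_i=d_i/\operatorname{vol}\mathcal V$ and $\pi_S=\sum_{i\in S}\pi_i$. We write the feature matrix of [1] as $F=D^{1/2}U$, where $U$ has rows $u_i\in\mathbb R^c$. Norms, means and variances refer to the inner product $\langle U,H\rangle=\sum_i\pi_i\,u_i\cdot h_i$. The space of mean-zero signals is $\mathcal X$.

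For $p>1$ let $\varphi(z)=|z|^{p-2}z$, with $|\cdot|$ the Euclidean norm. The p-Laplacian satisfies
$$
(\Delta_pU)_i=\frac1{d_i}\sum_{j\sim i}\varphi(u_i-u_j),\qquad 
\langle\Delta_pU,H\rangle=\tfrac12\mathbb E[\varphi(\nabla U)\cdot\nabla H].
$$
Write $L=\Delta_2=I-P$, where $P$ is the random walk matrix. The *frequency* of a nonconstant signal is
$$R(U)=\frac{\mathbb E|\nabla U|^2}{2\operatorname{Var}U}\in(0,2].$$
The correlation between adjacent features is $1-R(U)$, so heterophilic signals have $R>1$.

**Graph framelets.** A spectral framelet convolution with one gain per band is a function $\Phi=g(L)$. For the one-level Haar system with dilation $s$,
$$g(\lambda)=\cos^2(\lambda/s)+\theta\sin^2(\lambda/s).$$
The choices $\theta<1$ and $\theta>1$ give the LFD and HFD models of [1, 7], and $\theta=1$ gives $\Phi=I$. We call $g$ a *filter* if
$$g(\lambda)=\sum_{l\ge0}a_l(1-\lambda)^l,\qquad [g]:=\sum_l(l+1)|a_l|<\infty .$$
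It is *positive* if $g>0$ on $[0,2]$. Every Haar filter with $\theta>0$ is a positive filter.

**The deep pL-UFG.** The implicit layer of [1, 2] with the p-Dirichlet penalty is
$$J(V)=\arg\min_U\ \tfrac12\mathbb E|\nabla U|^p+\mu\|U-V\|^2 .$$
With $\tau=p/(2\mu)$, its output $U$ is the unique solution of
$$U+\tau\Delta_pU=V.\tag{1}$$
The map $J$ is injective and 1-Lipschitz, and it preserves means. Given a positive filter, we centre a nonconstant input and iterate
$$U^{(k+1)}=J\big(\alpha_k\Phi U^{(k)}\big),\qquad \alpha_k=\langle U^{(k)},\Phi U^{(k)}\rangle^{-1/2}.\tag{2}$$
The factor $\alpha_k$ normalizes the gain-weighted energy of the framelet coefficients. For $\Phi=I$ it is a degree-weighted PairNorm [14].

**Definition 1 (Clustered signal).** A *labelling* divides $\mathcal V$ into nonempty classes $A,B$. A signal is *$r$-clustered* along it if there are $x_A\ne x_B$ in $\mathbb R^c$ with $|u_i-x_S|\le r|x_A-x_B|$ for all $i\in S$, $S\in\{A,B\}$.

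For $r<1/4$ the classes are linearly separable, and the signal determines the partition.

**Related work.** Collapse can be prevented by feeding the input to every layer [8], by large random weights [11], or by reaction terms [12]. Bentdal, Blaser and Tai [13] preserve the labels of a two-clique graph at all depths with a sharpening map. In contextual block models, corrected convolutions give exact recovery for $O(\log N)$ layers when the graph itself carries the labels [9, 10]. Theorem 2 covers all depths, and also labels unrelated to the graph.

For $\Phi=I$, (2) is the proximal power method [15, 16]. Equitable partitions are known to give invariant cluster states [19], and total variation is known to fuse well-connected clusters [20]. Colbrook [21] analyses block-constant p-eigenvectors of complete graphs for $p<2$, under $\ell^p$ normalization. Sun, Uminsky and Bertozzi [22] studied stable simplex profiles of the all-to-all aggregation equation, which we adapt in Section 3.4. The averaging over channels in Section 3.3 follows an idea of Mei, Misiakiewicz, Montanari and Oliveira [23] for low-rank semidefinite programs.

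## 3 Theoretical Analysis of the Deep pL-UFG

### 3.1 Convergence Analysis

For $U\in\mathcal X$ write $Z=\nabla U$, and call an edge *flat* if $Z=0$ on it. Define
$$Q_U(H,H')=\tfrac12\mathbb E\big[\nabla H\cdot D\varphi(Z)\nabla H'\big],\qquad D\varphi(z)=|z|^{p-2}I+(p-2)|z|^{p-4}zz^\top,$$
and put $Q_U(H)=Q_U(H,H)$. For $p\ge2$, $D\varphi$ extends continuously to $0$ and we set $\mathcal X_U=\mathcal X$. For $p<2$, we omit flat edges from $Q_U$, and $\mathcal X_U$ consists of the $H\in\mathcal X$ with $\nabla H=0$ on flat edges.

**Lemma 1.** *The map $J$ is $C^1$ on $\mathcal X$. If $U=J(V)$, then $DJ(V)$ is symmetric and*
$$\langle Y,DJ(V)Y\rangle=\max_{H\in\mathcal X_U}\big\{2\langle Y,H\rangle-\|H\|^2-\tau Q_U(H)\big\}.\tag{3}$$

*Proof.* For $p\ge2$, apply the inverse function theorem to (1). Let $p<2$, and let $V_n\ne V_n'$ both tend to $V$. Put
$$Y_n=\frac{V_n-V_n'}{\|V_n-V_n'\|},\qquad H_n=\frac{JV_n-JV_n'}{\|V_n-V_n'\|}.$$
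Both sequences are bounded. Take any subsequence on which $Y_n\to Y$ and $H_n\to H$.

Subtract the two equations (1), divide by $\|V_n-V_n'\|$, and pair with $H_n$. Every edge contributes a nonnegative term, and the total is at most $1$. Since
$$(\varphi(a)-\varphi(b))\cdot(a-b)\ge(p-1)\max(|a|,|b|)^{p-2}|a-b|^2,$$
we get $\nabla H_n\to0$ on flat edges. Thus $H\in\mathcal X_U$.

Now pair instead with any $H'\in\mathcal X_U$. Flat edges drop out, and the limit is $\langle H,H'\rangle+\tau Q_U(H,H')=\langle Y,H'\rangle$. So $H$ is the maximizer in (3), which is a fixed symmetric linear function of $Y$. Hence $J$ is strictly differentiable at every point, and therefore $C^1$. ∎

We use standard facts about sets and functions definable in the real exponential field, which is o-minimal [24]. A definable set with empty interior is null [25]. If $f>0$ is definable and $C^1$ on a bounded open set, there is a concave increasing $\Psi\ge0$ with $\Psi'(f)\|\operatorname{grad}f\|\ge1$ wherever $f$ is small enough [26, 27]. The next proof combines these facts with the generalized power method [17] and saddle avoidance as in [18].

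**Theorem 1 (Convergence).** *Let $p>1$ and let $g$ be a positive filter. For every nonconstant input, (2) converges to some $U\neq0$ satisfying*
$$U+\tau\Delta_pU=\alpha\Phi U,\qquad\alpha=\langle U,\Phi U\rangle^{-1/2}.\tag{4}$$
*For almost every input the limit is weakly stable, meaning that*
$$\alpha\langle H,\Phi H\rangle\le\|H\|^2+\tau Q_U(H)\quad\text{for all }H\in\mathcal X_U\text{ with }\langle H,\Phi U\rangle=0.\tag{5}$$

*Proof.* **Convergence.** On $\mathcal X$ define the convex definable function
$$\Theta(X)=\max_{U\in\mathcal X}\Big\{\langle U,\Phi^{1/2}X\rangle-\tfrac12\|U\|^2-\tfrac{\tau}{2p}\mathbb E|\nabla U|^p\Big\}.$$
Its gradient is $\Theta'(X)=\Phi^{1/2}J(\Phi^{1/2}X)$. The points $X_k=\alpha_k\Phi^{1/2}U^{(k)}$ lie on the unit sphere $\mathbb S$ of $\mathcal X$. They satisfy $X_{k+1}=T(X_k)$ for the $C^1$ map $T=\Theta'/\|\Theta'\|$. By convexity,
$$\Theta(X_{k+1})-\Theta(X_k)\ge\tfrac12\|\Theta'(X_k)\|\,\|X_{k+1}-X_k\|^2\ge\tfrac12\|\operatorname{grad}_{\mathbb S}\Theta(X_k)\|\,\|X_{k+1}-X_k\|.$$

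Let $f(X)=\lim_k\Theta(X_k)-\Theta(X/\|X\|)$ on an annulus around $\mathbb S$. If some $f(X_k)=0$, the sequence is eventually constant. Otherwise, for large $k$,
$$\Psi(f(X_k))-\Psi(f(X_{k+1}))\ge\tfrac12\|X_{k+1}-X_k\|.$$
So $X_k$ converges to a fixed point $X$ of $T$, and $U=J(\Phi^{1/2}X)$ satisfies (4).

**Preimages of null sets.** If $T(X)=X'$ and $Y=\Phi^{-1/2}X'$, then $X=\Phi^{-1/2}(tY+\tau t^{p-1}\Delta_pY)$ for some $t>0$. The condition $\|X\|=1$ has the form $a_1t^2+a_2t^p+a_3t^{2p-2}=1$, which has finitely many roots. Thus $T$ has finite fibres. By the constant rank theorem its critical set has empty interior, and being definable it is null. Elsewhere $T$ is a local diffeomorphism. Hence preimages of null sets are null.

**Unstable fixed points.** At a fixed point $X$, the derivative $DT$ is the compression of $\alpha\Phi^{1/2}DJ\,\Phi^{1/2}$ to $X^\perp$. It is symmetric and positive semidefinite. Suppose it has an eigenvalue above $1$. Use $X^\perp$ as a chart, and split vectors as $\xi_++\xi_-$ according to eigenvalues $>1$ and $\le1$.

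In a small closed ball $O$ around $X$, consider two points whose difference satisfies $\|\xi_+\|\ge\|\xi_-\|$. Applying $T$ preserves this inequality and multiplies $\|\xi_+\|$ by at least a fixed factor greater than $1$. So the compact set of points whose orbits stay in $O$ meets each line parallel to an unstable eigenvector at most once. It is null by Fubini's theorem. Countably many such balls cover the unstable fixed points with their interiors. Taking preimages under all $T^k$, we see that almost no orbit converges to one of them.

**Stability.** Suppose all eigenvalues of $DT$ are at most $1$. For $H$ as in (5) we have $\Phi^{1/2}H\perp X$. Therefore $Y=\alpha\Phi H$ satisfies $\langle Y,DJ\,Y\rangle\le\langle Y,H\rangle$. Combining this with (3) gives (5). ∎

**Corollary 1 (Rank one).** *For $1<p<2$, the limit has rank one for almost every input.*

*Proof.* Take $H=U\Sigma$, with $\Sigma$ symmetric and $\langle U\Sigma,\Phi U\rangle=0$. Pairing (4) with $U\Sigma^2$ gives
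$$\|H\|^2+\tfrac\tau2\mathbb E|Z|^{p-2}|\Sigma Z|^2=\alpha\langle H,\Phi H\rangle .$$
So (5) becomes $(p-2)\mathbb E|Z|^{p-4}(Z\cdot\Sigma Z)^2\ge0$. Hence $Z\cdot\Sigma Z=0$ on every edge, for all $\Sigma$ in a hyperplane of symmetric matrices. The matrices $ZZ^\top$ are therefore all proportional. Since $\mathcal G$ is connected and $U$ is centred, $U$ has rank one. ∎

### 3.2 Interaction with the Framelet Dynamic: Memory for p < 2

Rank one is usually read as a loss of information. Here the surviving vector can encode almost any labelling. The reason is that an edge has conductance $|\nabla U|^{p-2}$, so for $p<2$ the edges inside a tight cluster conduct much better than those between clusters.

Fix $1<p<2$ and a labelling. Let $\mathbb E_S$ be the degree-weighted average over a class $S$. Let $b_i$ be the fraction of the neighbours of $i$ in the other class, and let $b_S=\mathbb E_Sb_i$. The *frequency* and *irregularity* of the labelling are
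$$\lambda_*=R(\mathbf 1_A)=b_A+b_B,\qquad \varepsilon=\max_S\max_{i\in S}|b_i-b_S|.$$
The labelling has *cohesion* $\gamma\in(0,1]$ if, for both classes and all $h$,
$$\frac1{\operatorname{vol}S}\sum_{\{i,j\}\in\mathcal E(S)}|h_i-h_j|^2\ge\gamma\,\mathbb E_S|h-\mathbb E_Sh|^2,\tag{6}$$
where $\mathcal E(S)$ is the set of edges inside $S$.

Put $q=\log_2\operatorname{vol}\mathcal V\ge2$, so that $\max_S|h|\le2(\mathbb E_S|h|^q)^{1/q}$. The *gap* and *spread* of a signal are
$$z(U)=\mathbb E_Au-\mathbb E_Bu,\qquad\omega(U)=\max_S\min_{x\in\mathbb R^c}(\mathbb E_S|u-x|^q)^{1/q}.$$
Every $u_i$ lies within $2\omega$ of the minimizing $x$ of its class, and hence within $3\omega$ of its class mean.

The first lemma is a standard type of $L^q$ Poincaré inequality, obtained by Stroock–Varopoulos and Mazur map arguments (compare [28]).

**Lemma 2.** *Let $\psi(x)=|x|^{q-2}x$. If $\mathbb E_S\psi(h)=0$, then*
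$$\frac1{\operatorname{vol}S}\sum_{\mathcal E(S)}(h_i-h_j)\cdot(\psi(h_i)-\psi(h_j))\ge\frac{\gamma}{2q}\,\mathbb E_S|h|^q .$$

*Proof.* Normalize $\mathbb E_S|h|^q=1$. Let $m(x)=|x|^{q/2-1}x$ and $w=m(h)$. Comparing radial and tangential eigenvalues gives $D\psi\succeq\frac2q(Dm)^2$. Integrating along a segment and using Cauchy–Schwarz,
$$(a-b)\cdot(\psi(a)-\psi(b))\ge\tfrac2q|m(a)-m(b)|^2 .$$
By (6), it remains to show $\sigma^2\ge1/4$, where $\bar w=\mathbb E_Sw$ and $\sigma^2=\mathbb E_S|w-\bar w|^2=1-|\bar w|^2$.

With $s=1-2/q$, the hypothesis says $\mathbb E_S|w|^sw=0$. Hence
$$|\bar w|\,\mathbb E_S|w|^s\le\mathbb E_S|w|^s|w-\bar w|\le\sigma .$$
Hölder's inequality gives $\mathbb E_S|w|^s\ge(\mathbb E_S|w|)^{2-s}\ge|\bar w|^2$. Thus $(1-\sigma^2)^3\le\sigma^2$, which forces $\sigma^2>1/4$. ∎

**Lemma 3 (One layer tightens the clusters).** *Let $K\ge1$, $t_0\in(0,1]$ and $\delta>0$ satisfy $\varepsilon\le\delta$ and $\delta^{2-p}\le\gamma t_0/(150Kq)$. Suppose that $z(V)\ne0$ and*
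$$\omega(V)\le K\delta|z(V)|,\qquad\tau|z(V)|^{p-2}\ge t_0 .$$
*Then $\omega(JV)<\delta|z(JV)|$.*

*Proof.* Let $\bar V$ replace each row of $V$ by its class mean. We follow the solution $U$ of $U+\tau'\Delta_pU=V'$ along a path with two legs. On the first, $V'=\bar V$ and $\tau'$ grows from $0$ to $\tau$. On the second, $\tau'=\tau$ and $V'$ moves linearly from $\bar V$ to $V$.

Throughout, $z(V')=z(V)$ and $\omega(V')\le\omega(V)$. The solution varies continuously and is never constant. Write $\omega,z$ for its spread and gap. Initially $\omega=0<\delta|z|$. If the lemma fails, some point of the path has $\tau'>0$ and $\omega=\delta|z|>0$. Work at that point and put $t=\tau'|z|^{p-2}$. Note that $\delta<1/12$.

On an edge from $i\in A$ to $j\in B$ we have $|u_i-u_j-z|\le6\delta|z|\le|z|/2$. Since $\|D\varphi(x)\|\le|x|^{p-2}$,
$$|\varphi(u_i-u_j)-\varphi(z)|\le12\delta|z|^{p-1}.\tag{7}$$
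Averaging the equation over each class gives $z(V)=z+\tau'\lambda_*\bar\varphi$, where $\bar\varphi$ is the mean of $\varphi(u_i-u_j)$ over these edges. By (7), $\bar\varphi\cdot z\ge0$ and $|\bar\varphi|\le2|z|^{p-1}$. Therefore
$$|z|\le|z(V)|\le(1+4t)|z|.\tag{8}$$

Say the spread is attained on $A$, with minimizer $x$, and set $h=u-x$. Then $\mathbb E_A\psi(h)=0$ and $\mathbb E_A|h|^q=\omega^q$. Multiply the equation at $i$ by $\psi(h_i)$ and average over $A$. Constant vectors drop out, and the terms are estimated as follows.

- The term $U$ contributes $\omega^q$.
- The term $V'$ contributes at most $\omega^{q-1}\omega(V')$.
- Internal edges have $|h_i-h_j|\le4\omega$, so their conductance is at least $\omega^{p-2}/4$. By Lemma 2 they contribute at least $\tau'\frac{\gamma}{8q}\omega^{q+p-2}$.
- By (7) and $\varepsilon\le\delta$, the cross-edge part of $(\Delta_pU)_i$ is within $13\delta|z|^{p-1}$ of the constant $b_A\varphi(z)$. It contributes at least $-13\tau'\delta|z|^{p-1}\omega^{q-1}$.

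Dividing by $\omega^q$ gives
$$1+t\,\frac{\gamma\,\delta^{p-2}}{8q}\le\frac{\omega(V')}{\delta|z|}+13t.\tag{9}$$
On the first leg $\omega(V')=0$. On the second, (8) gives $t\ge t_0$ and $\omega(V')/(\delta|z|)\le K(1+4t)$. In both cases
$$\frac{\gamma\,\delta^{p-2}}{8q}\le13+K\Big(4+\frac1{t_0}\Big)\le\frac{18K}{t_0}.$$
By hypothesis the left side is at least $150K/(8t_0)$, a contradiction. ∎

The factor $K$ lets the implicit layer undo the distortion caused by the rest of the network. We can thus treat the more general layers
$$U^{(k+1)}=J(V^{(k)}),\qquad V^{(k)}=\chi_k\big(g_k(L)U^{(k)}\big).\tag{10}$$
Here $g_k$ is any filter, and $\chi_k:\mathbb R^c\to\mathbb R^c$ acts on each row. We assume that $\chi_k$ has *distortion* $\kappa_k$, that is, $s_k|x-y|\le|\chi_k(x)-\chi_k(y)|\le\kappa_ks_k|x-y|$ for some $s_k>0$. This covers normalization, biases, invertible weights and leaky ReLU.

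**Theorem 2 (Memory).** *Let $1<p<2$. Suppose that $\kappa_k[g_k]/|g_k(\lambda_*)|\le\Gamma$ and $\operatorname{Var}V^{(k)}\le M$ for all $k$. Put $t_0=\min\{1,\tau(\pi_A\pi_B/M)^{1-p/2}\}$, and let $\delta>0$ satisfy*
$$\varepsilon\le\delta\le\Big(\frac{\gamma\,t_0}{1800\,\Gamma q}\Big)^{1/(2-p)}.$$
*If $U^{(0)}$ is $3\delta$-clustered, then $U^{(k)}$ is $3\max\{\varepsilon,2^{-k}\delta\}$-clustered for every $k$.*

*Model (2) satisfies the layer assumptions with $\Gamma=[g]/\min_{[0,2]} g$ and $M=\max_{[0,2]} g$.*

*Proof.* Put $\delta_k=\max\{\varepsilon,2^{-k}\delta\}$. Suppose every row of $U^{(k)}$ is within $3\delta_k|x|$ of a class-constant signal $X$ with gap $x\neq0$.

The rows of $PX$ are within $\varepsilon|x|$ of a class-constant signal with gap $(1-\lambda_*)x$. Also $|1-\lambda_*|\le1$, and $P$ does not increase the maximum row norm. By induction, the rows of $P^lX$ are within $l\varepsilon|x|$ of a class-constant signal with gap $(1-\lambda_*)^lx$.

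Summing the series, the rows of $g_k(L)U^{(k)}$ are within $3\delta_k[g_k]|x|$ of a class-constant signal with gap $g_k(\lambda_*)x$. So $V^{(k)}$ is $3\Gamma\delta_k$-clustered. Since $\Gamma\ge1$ and $3\Gamma\delta_k\le1/4$,
$$\omega(V^{(k)})\le6\Gamma\delta_k|z(V^{(k)})|\le12\Gamma\delta_{k+1}|z(V^{(k)})|.$$
Moreover $\pi_A\pi_B|z(V^{(k)})|^2\le M$, so $\tau|z(V^{(k)})|^{p-2}\ge t_0$. Lemma 3 with $K=12\Gamma$ gives $\omega(U^{(k+1)})<\delta_{k+1}|z(U^{(k+1)})|$. Hence $U^{(k+1)}$ is $3\delta_{k+1}$-clustered.

In model (2), $\kappa_k=1$ and $\operatorname{Var}V^{(k)}=\|\Phi U^{(k)}\|^2/\langle U^{(k)},\Phi U^{(k)}\rangle\le\max g$. ∎

Put $\ell_N=(\log N)^{(4-p)/(2-p)}$.

**Corollary 2 (Almost every labelling is remembered).** *Fix $p\in(1,2)$, $\mu>0$, a positive filter and $\lambda\in(0,1]$. There are $C,\delta_0>0$ with the following property. Let $\mathcal G$ have spectral gap $\lambda_2(L)\ge\lambda$ and minimum degree $d\ge C\ell_N$, and put $\delta=\delta_0(\log N)^{-1/(2-p)}$. For at least $(1-4/N)2^N$ labellings, every $3\delta$-clustered input of any width stays $3\delta$-clustered under (2) at all depths.*

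*Proof.* Choose independent uniform labels $y_i=\pm1$. By Hoeffding's inequality, with probability at least $1-2/N$ all nodes have $|b_i-\frac12|\le s:=\sqrt{\log N/d}$. Then $\varepsilon\le2s$. For $s\le1/4$, the identity $b_A\pi_A=b_B\pi_B$ gives $\pi_A\pi_B\ge3/16$.

To bound the cohesion, let $\hat A=D^{1/2}PD^{-1/2}$, and let $W$ be the positive part of the symmetric matrix $\hat A-\sqrt\pi\sqrt\pi^\top$. Then $\|W\|\le1-\lambda$ and $W_{ii}^2\le(W^2)_{ii}\le(\hat A^2)_{ii}\le1/d$. Let $w_i$ be the columns of $W^{1/2}$, so that $\|\sum_i(w_iw_i^\top)^2\|\le d^{-1/2}$.

For symmetric $N\times N$ matrices $M_i$ with $\|\sum M_i^2\|\le v$, one has $\Pr(\|\sum y_iM_i\|\ge t)\le2Ne^{-t^2/(2v)}$ [29]. So with probability at least $1-2/N$,
$$\Big\|\sum_iy_iw_iw_i^\top\Big\|\le s':=2d^{-1/4}\sqrt{\log N}.$$
The principal submatrix of $W$ on either class $S$ then has norm $\|\sum_{i\in S}w_iw_i^\top\|\le(1-\lambda+s')/2$.

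Let $h$ be scalar and supported on $S$, with $\mathbb E_Sh=0$. The vector $f=D^{1/2}h$ is orthogonal to $\sqrt\pi$, so $f^\top\hat Af\le f^\top Wf$. Hence
$$\sum_{\mathcal E(S)}(h_i-h_j)^2=\sum_{i\in S}(1-b_i)f_i^2-f^\top\hat Af\ge\Big(\frac\lambda2-s-\frac{s'}2\Big)|f|^2 .$$
For large $C$ we may take $\gamma=\lambda/4$. Since $q\le2\log_2N$, a small $\delta_0$ meets the upper bound on $\delta$ in Theorem 2. Increasing $C$ gives $\varepsilon\le\delta$. ∎

**Corollary 3 (Block models of any homophily).** *Fix $p\in(1,2)$, $\mu$, $c$, a positive filter and $\nu\in(0,1)$. Take two equal classes, with independent edges of probability $2\nu d/N$ inside classes and $2(1-\nu)d/N$ across. Let $u_i^{(0)}=\pm x+\sigma\xi_i$, with the sign given by the class and independent standard Gaussian $\xi_i$.*

*There is $C$ such that, if $d\ge C\ell_N$ and $|x|^2/\sigma^2\ge C\ell_N$, then with probability $1-o(1)$ the classes are linearly separable at every depth $k\ge1$ of (2). If $\nu\ne1/2$ and the first convolution is replaced by $P$, centred and scaled to unit variance, the second condition can be weakened to $d|x|^2/\sigma^2\ge C\ell_N$.*

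*Proof.* All the following estimates hold with probability $1-o(1)$. Chernoff bounds give $d_i\sim d$ and $b_i=1-\nu+O(\sqrt{\log N/d})$ for all $i$. Each class induces an Erdős–Rényi graph of expected degree $\gg\log N$, whose normalized spectral gap is $1-o(1)$ [30]. So (6) holds with $\gamma=\nu/4$. Also $\max_i|\xi_i|=O(\sqrt{\log N})$. Theorem 2 therefore applies with $\delta$ of order $(\log N)^{-1/(2-p)}$.

For the last claim, the proof of Theorem 2 only needs $V^{(0)}$ to be $3\Gamma\delta$-clustered. This follows from $\max_i|(P\xi)_i|=O(\sqrt{\log N/d})$ and $1-\lambda_*\to2\nu-1\ne0$. ∎

**Remark 1 (Non-linear diffusion).** If $K=1$, (8) and (9) give $\gamma\delta^{p-2}/(8q)\le17$ without any lower bound on $t$. So for $\varepsilon\le\delta$ and $0<\delta^{2-p}\le\gamma/(150q)$, the closed cone $\{\omega\le\delta|z|\}$ is invariant under $J$ for every $\tau$. By the exponential formula [31], it is also invariant under $\dot U=-\Delta_pU$. This purely attractive diffusion keeps the classes separated for as long as the signal is nonconstant.

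### 3.3 Interaction with the Framelet Dynamic: Loss of Memory for p > 2

**Theorem 3 (Loss of memory).** *Let $p>2$, and fix any graph, any $\mu>0$ and any positive filter. Outside a null set of inputs, any two limits $U,U'$ of (2) satisfy the following, where $Z=\nabla U$ and $Z'=\nabla U'$.*

*(a) If $c\ge2$, then*
$$\mathbb E\big(|Z|^{p/2}-|Z'|^{p/2}\big)^2\le\frac{p^2}{8(c+p-3)}\,\mathbb E\big(|Z|^p+|Z'|^p\big).$$

*(b) Let $c\ge3$ and $r\le1/2$. Suppose $U,U'$ are $r$-clustered along labellings whose sets of cross edges are $\mathcal K,\mathcal K'$. Then, with $C_p$ depending only on $p$,*
$$\min\{|\mathcal K|,\,|\mathcal K'|,\,|\mathcal K\triangle\mathcal K'|\}\le C_p\,r^{\min(2,\,p-2)}\,|\mathcal E|.$$

Part (b) says that as $r\to0$, all surviving labellings that cut a positive fraction of the edges have the same cut, up to $o(|\mathcal E|)$ edges. In Corollary 2, almost all labellings survive, also with $r\to0$.

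*Proof.* By Theorem 1 we may assume that both limits are weakly stable. Let $\Pi$ project onto a subspace of $\mathbb R^c$ of dimension $m+1\ge2$. Set
$$e=\frac{p-2}{m}|Z|^{p-4}|\Pi Z|^2,$$
with $e=0$ on flat edges. Define $e'$ from $Z'$ and a projection $\Pi'$ in the same way.

Let $f$ be a centred scalar signal. The constraint $\langle fv^\top,\Phi U\rangle=0$ is linear in $v$, so the range of $\Pi$ contains $m$ orthonormal vectors satisfying it. Averaging (5) over the corresponding $H=fv^\top$ gives
$$\alpha\langle f,\Phi f\rangle\le\|f\|^2+\tfrac\tau2\mathbb E\big[(|Z|^{p-2}+e)(\nabla f)^2\big].$$
Sum this over the columns $f$ of $U'$. By (4), $\langle U',\Phi U'\rangle=\alpha'^{-2}$ and $\|U'\|^2+\frac\tau2\mathbb E|Z'|^p=1/\alpha'$. Hence
$$\frac{\alpha-\alpha'}{\alpha'^2}\le\frac\tau2\,\mathbb E\big[(|Z|^{p-2}-|Z'|^{p-2}+e)|Z'|^2\big].$$
Add the same inequality with $U,U'$ exchanged. The left sides sum to $(\alpha-\alpha')(\alpha'^{-2}-\alpha^{-2})\ge0$. Both the filter and $\tau$ disappear, leaving
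$$\Xi:=\mathbb E\big[(|Z|^{p-2}-|Z'|^{p-2})(|Z|^2-|Z'|^2)\big]\le\mathbb E\big[e|Z'|^2+e'|Z|^2\big].\tag{11}$$
Cauchy–Schwarz in the form $(\int t^{p/2-1}dt)^2\le\int t^{p-3}dt\int t\,dt$ gives
$$\mathbb E\big(|Z|^{p/2}-|Z'|^{p/2}\big)^2\le\frac{p^2}{8(p-2)}\,\Xi.\tag{12}$$

For (a), take $\Pi=\Pi'=I$. Then (11) reads $\Xi\le\frac{p-2}{c-1}\big(\mathbb E(|Z|^p+|Z'|^p)-\Xi\big)$. Solve for $\Xi$ and use (12).

For (b), let $x,x'$ be the differences of the cluster centres. Since (11) and (12) are homogeneous, we may assume $|x|=1\ge|x'|$. Let $\Pi,\Pi'$ project onto $x^\perp,x'^\perp$. Then $|Z|,|Z'|\le2$ and $|\Pi Z|,|\Pi'Z'|\le2r$. With $s=\min(2,p-2)$,
$$e\le(p-2)|Z|^{p-2-s}|\Pi Z|^s\le(p-2)2^{p-2}r^s,$$
and likewise for $e'$. Moreover $|Z|$ is within $2r$ of $\mathbf 1_{\mathcal K}$, and $|Z'|$ is within $2r$ of $|x'|\mathbf 1_{\mathcal K'}$. So (11) and (12) yield
$$\mathbb E(\mathbf 1_{\mathcal K}-a\mathbf 1_{\mathcal K'})^2=O_p(r^s),\qquad a=|x'|^{p/2}\le1 .$$
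The integrand is at least $1/4$ on $\mathcal K\triangle\mathcal K'$ if $a\ge1/2$, and on $\mathcal K$ otherwise. ∎

### 3.4 Energy Dynamic of the Implicit Layer

We now take $\Phi=I$, so that any sharpening comes from the implicit layer alone. Put $\beta(\mathcal G)=\sum_i\pi_i^2$. It tends to $0$ exactly when the largest share of edges at a single node does. For fixed $\mu$, the highest frequency reached from a set of inputs of positive measure on such graphs is
$$\mathcal R(p,c)=\lim_{\epsilon\downarrow0}\ \sup_{\beta(\mathcal G)\le\epsilon}\ \operatorname*{ess\,sup}_{U^{(0)}}R\big(\lim_kU^{(k)}\big).$$

**Theorem 4 (Frequency phase diagram).** *For every $\mu>0$:*

*(a) $\mathcal R(p,c)=2$ if and only if $1<p<2$, or $c=1$ and $p\ge3$.*

*(b) For $p\ge2$, we have $1\le\mathcal R(p,c)\le1+(p-2)/c$.*

*(c) For $p>4$, we have $\mathcal R(p,c)\ge1+1/c$. Moreover $\mathcal R(p,c)\to1+1/c$ as $p\downarrow4$.*

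*Proof.* **Upper bounds.** Let $p\ge2$, and rescale a weakly stable limit to $\|U\|=1$. Put $a=(\mathbb E|Z|^p)^{1/p}$ and $R=R(U)$, so that $R\le a^2/2$. By homogeneity, (4) and (5) become
$$\Delta_pU=\Lambda U,\qquad\Lambda=a^p/2,\qquad Q_U(H)\ge\Lambda\|H\|^2\tag{13}$$
for centred $H\perp U$. Since $Q_U(U,H)=(p-1)\Lambda\langle U,H\rangle$, the inequality holds for all centred $H$.

Choose unit vectors $v_i$, apply (13) to $H=(\mathbf 1_{\{i\}}-\pi_i)v_i^\top$, and sum over $i$. This gives
$$(1-\beta)\frac{a^p}2\le\mathbb E\big[|Z|^{p-2}+(p-2)|Z|^{p-4}(Z\cdot v_i)^2\big].\tag{14}$$
Averaging $v_i$ over an orthonormal basis yields $(1-\beta)R\le1+(p-2)/c$. Every nonconstant signal on a complete graph has $R>1$, so (b) follows.

Now let $c\ge2$ and $p>2$. Write $u_i=|u_i|n_i$ with $|n_i|=1$, and let $Y$ be the component of $Z=u_i-u_j$ orthogonal to $n_i$. By Cauchy–Schwarz, $(1-R)^2=(\mathbb E\,u_i\cdot u_j)^2\le\mathbb E(n_i\cdot u_j)^2$. Hence
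$$\mathbb E|Y|^2=1-\mathbb E(n_i\cdot u_j)^2\le R(2-R)\le a^2(1-R/2).$$
Put $s=\min\{p-2,\,4/(p-2)\}\in(0,2]$. Then $(p-2-s)/p+s/2\le1$, and Hölder's inequality gives
$$\mathbb E|Z|^{p-4}|Y|^2\le\mathbb E|Z|^{p-2-s}|Y|^s\le a^{p-2}(1-R/2)^{s/2}.$$
Average (14) over orthonormal bases of the spaces $n_i^\perp$ and let $\beta\to0$. We obtain
$$\mathcal R\le1+\frac{p-2}{c-1}\Big(1-\frac{\mathcal R}2\Big)^{s/2}.\tag{15}$$
This excludes $\mathcal R=2$, and together with (b) proves the "only if" part of (a). As $p\downarrow4$, (15) gives $\limsup\mathcal R\le1+1/c$. For $c=1$ this last bound is trivial.

**The case $p<2$.** Add a Hamiltonian cycle to each side of $K_{m,m}$, with $m\ge4$. The two sides form a labelling with $\varepsilon=0$, $\gamma>0$ and $\lambda_*=2m/(m+2)$. By Theorem 2, an open set of inputs has limiting frequency $\lambda_*$. This tends to $2$ as $m\to\infty$.

**An attraction criterion.** Let $p>2$, $\|U\|=1$ and $\Delta_pU=\Lambda U$, with $U$ centred. Suppose that $Q_U(H)>\Lambda\|H\|^2$ for every nonzero centred $H$ orthogonal to all infinitesimal rotations $U\Sigma$, $\Sigma^\top=-\Sigma$. This condition is invariant under rescaling $U$.

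Then $U$ is a fixed point of $T$. If $\mathcal Q$ is the operator of the form $Q_U$, then on $U^\perp$
$$DT=(1+\tau'\Lambda)(I+\tau'\mathcal Q)^{-1}\quad\text{for some }\tau'>0 .$$
The infinitesimal rotations are eigenvectors of $\mathcal Q$. So $DT$ is a strict contraction on the normal space of the $O(c)$-orbit of $U$ in $\mathbb S$. Since $T$ is $C^1$ and commutes with $O(c)$, it locally contracts the distance to that orbit. An open set of inputs therefore has limiting frequency $R(U)$.

**Simplex profiles.** Take the complete $(c+1)$-partite graph with equal large parts. Place the parts at the vertices of a centred regular simplex of unit radius and edge length $\ell$. Then $\Delta_pU=\Lambda U$ with $\Lambda=\ell^{p-2}(1+1/c)$, and $R(U)=1+1/c$. The operator $\mathcal Q$ preserves the part-constant signals and their orthogonal complement.

A centred part-constant signal has the form $H=U\Sigma$, and
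$$Q_U(H)-\Lambda\|H\|^2=\tfrac{p-2}2\,\ell^{p-4}\,\mathbb E(Z\cdot\Sigma Z)^2 .$$
By polarization on the edges of the simplex, this vanishes only for skew $\Sigma$.

If $H$ sums to zero on each part, the cross terms cancel and
$$Q_U(H)=\ell^{p-2}\sum_i\pi_i\,h_i\cdot\big(I+(p-2)\Omega_i\big)h_i .$$
Here $\Omega_i$ is the mean of $ZZ^\top/\ell^2$ over the $c$ simplex edges at $u_i$. Their unit directions have pairwise inner products $1/2$, so $\Omega_i\succeq I/(2c)$. The criterion therefore holds for $p>4$, which completes (c). When $c=1$ we have $\Omega_i=1$, so it holds for $p>3$, with $R(U)=2$.

**The case $p=3$, $c=1$.** On one side of $K_{m,m}$, put the value $1$ on a fraction $1-\epsilon$ of the nodes and $-x$ on the rest, where $x>1$. On the other side put $-1$ and $x$ in the same proportions. The equation $\Delta_3U=\Lambda U$ becomes
$$\Lambda=4(1-\epsilon)-\epsilon(x-1)^2,\qquad\Lambda x=(1-\epsilon)(x-1)^2+4\epsilon x^2 .$$
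At $\epsilon=0$ it has the simple root $x=3+2\sqrt2$, with $\Lambda=4$. This root persists for small $\epsilon>0$.

On signals summing to zero on each of the four groups, $\mathcal Q$ has the eigenvalues
$$4(1-\epsilon)+2\epsilon(x-1)\qquad\text{and}\qquad2(1-\epsilon)(x-1)+4\epsilon x .$$
Both exceed $\Lambda$. On group-constant signals, its eigenvalues tend to $0,\ 8,\ 2(x-1),\ 2(x-1)$ as $\epsilon\to0$, and the first belongs to the constants. So the criterion holds for small rational $\epsilon$ and all $m$ with $\epsilon m$ an integer. Since $R(U)\to2$ as $\epsilon\to0$, this completes (a). ∎

**Remark 2 (Sharpness of Theorem 3).** Flat edges contribute nothing to $\Delta_p$ or $Q_U$ when $p>2$. So on a complete graph, every balanced $(c+1)$-colouring gives an attracting simplex profile for $p>4$. Take two colourings in which all pairs of colours occur equally often. The ratio of the two expectations in Theorem 3(a) is then exactly $1/(c+1)$, so the order $1/c$ is optimal for $p>4$. The same example shows that Theorem 3(b) fails for $c=1$ and $p>3$.

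**Remark 3 (The roles of $p$ and $\mu$).** In [1], heterophily is associated with small $p$ or large $\mu$. At infinite depth our thresholds do not involve $\mu$, and for $c=1$ the dependence on $p$ is not monotone. Small $p$ does help, because it preserves a labelling whatever its frequency. In the example for $p<2$ above, $\lambda_*$ is the largest eigenvalue of $L$. By Theorem 2, the network is HFD on an open set of inputs even when its framelet is LFD.

### 3.5 Limitations and Future Studies

We analysed the exact implicit layer with the pure p-Dirichlet penalty. Truncated inner iterations and smoothed penalties are not covered. Theorems 1, 3 and 4 concern model (2), which has no channel weights or activations.

Theorem 2 treats two classes and needs clustered features at the first implicit layer. Its noise tolerance and the degree condition in its corollaries deteriorate as $p\uparrow2$. Theorem 3(a) controls edge lengths, so other functions of the features may still depend on the input. We leave open Theorem 3(b) for $c=2$ and the remaining exact values of $\mathcal R(p,c)$.

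## 4 Concluding Remarks

The exponent $p$ decides whether a deep normalized pL-UFG can hold the labels it is given. For $p<2$, one network keeps almost every binary labelling of a sufficiently dense expander tightly clustered at all depths, although its features generically collapse to rank one. For $p>2$ and at least three channels, it keeps essentially at most one. Both conclusions hold for LFD and HFD framelets and for every fidelity weight.
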